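# Computing Partial Allocations of Indivisible Goods with Bounded Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bredereck, Kaczmarczyk, Luo, and Sun showed that finding a non-empty envy-free allocation is easy for binary utilities and NP-hard for ternary ones. We ask how much envy must be tolerated to escape this hardness. Suppose that a non-empty envy-free allocation exists. For which $\rho$ can one efficiently find a non-empty allocation in which nobody values another bundle at more than $\rho$ times her own?

For fixed utility values $\{0,v,u\}$ with $0<v<u$, the best factor is exactly $u/v$ unless P = NP. For arbitrary additive utilities and $n$ agents, we achieve $\rho=40n$ in polynomial time, whereas $2^{(\log n)^{1-\varepsilon}}$ is NP-hard to achieve. Our algorithm allocates every good that appears in any envy-free allocation, and it gives each agent an $\Omega(1/n)$ fraction of her best envy-free utility. For either of these two properties, a factor of $n^{1-o(1)}$ can be unavoidable regardless of running time.

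## 1 Introduction

Allocating nothing is envy-free, so envy-freeness is meaningful only together with an efficiency requirement. Bredereck, Kaczmarczyk, Luo, and Sun [3] studied four mild requirements: a lower bound $t$ on the utilitarian welfare, the egalitarian welfare, the number of allocated resources, or the smallest bundle size. For $t=1$, all four problems are polynomial-time solvable for binary utilities. They become NP-hard for utility values $\{0,v,u\}$ with $0<v<u$.

At $t=1$ the efficiency requirement cannot be weakened any further, so we relax fairness instead. Suppose that the instance does have an envy-free solution. *How close to envy-free can an efficiently computed solution be?*

We measure envy by the ratio between an agent's utility for another bundle and for her own. Envy-freeness up to one good gives no bound on this ratio: if one of two agents receives the only laptop, the ratio is infinite. An algorithm therefore has to decide which resources to withhold. For binary utilities, the theory of envy-free matchings makes this decision. We develop an approximate counterpart for all additive utilities and determine its limits.

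### 1.1 Related Work

The closest work is [3], which treats exact envy-freeness. Its algorithms for $t=1$ use the envy-free matchings of Aigner-Horev and Segal-Halevi [1]. We reuse its observations on these matchings and its shadow agents (Lemmas 1 and 2 below).

Lipton et al. [13] studied minimizing the envy ratio over *complete* allocations and gave an approximation scheme for identical utilities. Nguyen and Rothe [15] gave approximation schemes for a fixed number of agents and proved APX-hardness in general. Withholding resources is also used to obtain envy-freeness up to any good [4], but that notion again allows an infinite ratio.

In house allocation, every agent receives one resource. Gan, Suksompong, and Voudouris [8] find envy-free house allocations by repeatedly deleting houses that no solution can use. Our algorithm has the same outer loop, with a deletion rule that is valid for bundles. The complexity of minimizing various measures of envy in house allocation is studied in [11, 12, 14].

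Our inner loop combines matchings with local search on the Nash product, an idea used by Garg et al. [9] to approximate Nash welfare. Its path weights are a multiplicative analogue of the subsidies of Halpern and Shah [10].

### 1.2 Contributions and Outline

| | Fixed values $\{0,v,u\}$ | Additive utilities |
|---|---|---|
| Achievable in polynomial time | $u/v$ | $40n$ |
| NP-hard to achieve | anything below $u/v$ | $2^{(\log n)^{1-\varepsilon}}$ |

*Table 1: Envy ratios for $t=1$ on instances that have an envy-free solution. Every entry holds for all four efficiency measures.*

In Section 3, we determine the best guarantee for fixed ternary values. The binary algorithm, which ignores the difference between $v$ and $u$, turns out to be optimal. A variant of our reduction applies to complete allocations. It shows that the minimum envy ratio is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$, even when a complete envy-free allocation exists.

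In Section 4, we turn to arbitrary additive utilities. We compute a single allocation with envy ratio at most $40n$ that approximately dominates all envy-free allocations at once. The bound depends neither on the number of resources nor on the utility values. We then show that, for such a dominating allocation, the linear factor is optimal up to $n^{o(1)}$.

## 2 Preliminaries

There is a set $\mathcal A$ of $n$ agents and a set $\mathcal R$ of $m$ resources. Each agent $a$ has an additive utility function $u_a\colon\mathcal R\to\mathbb N_0$, with values encoded in binary. An *allocation* $\pi$ gives pairwise disjoint bundles $\pi(a)\subseteq\mathcal R$ to the agents. It is *complete* if it allocates all resources. The efficiency measures of [3] are

$$\operatorname{usw}(\pi)=\sum_a u_a(\pi(a)),\qquad \operatorname{esw}(\pi)=\min_a u_a(\pi(a)),$$

$$\operatorname{size}(\pi)=\sum_a|\pi(a)|,\qquad \operatorname{mcar}(\pi)=\min_a|\pi(a)|.$$

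If $\operatorname{esw}(\pi)\ge1$, then all four measures are at least $1$. If any of them is at least $1$, then $\pi$ is non-empty.

The *envy ratio* of $\pi$ is the least $\rho\ge1$ such that $u_a(\pi(b))\le\rho\,u_a(\pi(a))$ for all agents $a,b$. It is infinite if no such $\rho$ exists. An allocation is *envy-free* if its envy ratio is $1$.

Fix a measure $\mathcal E$ and a threshold $t$. An algorithm has *envy guarantee* $\rho$ if, whenever an envy-free allocation with $\mathcal E\ge t$ exists, it returns an allocation with $\mathcal E\ge t$ and envy ratio at most $\rho$. Its output is easy to check, and a failure proves that the instance has no envy-free solution.

Our algorithms use only a consequence of envy-freeness. Call $\pi$ *item-wise envy-free* if $u_a(\pi(a))\ge u_a(r)$ for every agent $a$ and every allocated resource $r$.

The *support graph* joins $a$ to $r$ whenever $u_a(r)>0$. A matching in it is *envy-free* if no unmatched agent is adjacent to a matched resource.

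**Theorem 1 ([1]; see [3, Theorem 3]).** *One can compute in polynomial time partitions $\mathcal A=X_S\cup X_L$ and $\mathcal R=Y_S\cup Y_L$, called the EFM partition, such that:*

- *some matching between $X_L$ and $Y_L$ saturates $X_L$;*
- *every envy-free matching lies between $X_L$ and $Y_L$;*
- *there is no edge between $X_S$ and $Y_L$;*
- *every resource in $Y_S$ has a neighbor in $X_S$.*

The argument of [3, Lemma 1] gives the following.

**Lemma 1.** *In an item-wise envy-free allocation, all agents in $X_S$ have utility zero and all allocated resources are in $Y_L$.*

*Proof.* Match each agent of positive utility to a resource in her bundle that she values positively. The other agents value every allocated resource at zero, so this matching is envy-free. Hence the agents in $X_S$ have utility zero. Every resource in $Y_S$ has positive value for one of them and is therefore unallocated. ∎

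## 3 Ternary Utilities

### 3.1 Ignoring the values

**Proposition 1.** *Suppose that all positive utility values lie between $v$ and $u$. For $t=1$ and each of the four measures, envy guarantee $u/v$ is achievable in polynomial time.*

*Proof.* As in [3], match $X_L$ into $Y_L$. Then give unmatched resources of $Y_L$ to the agents of $X_S$, one each, until either side runs out. Every bundle has at most one resource. Agents in $X_L$ have utility at least $v$, and agents in $X_S$ value all bundles at zero. The envy ratio is thus at most $u/v$.

The measures usw, esw, size, and mcar are at least $1$ if, respectively, $X_L\ne\emptyset$, $X_S=\emptyset$, $Y_L\ne\emptyset$, and $|Y_L|\ge n$. By Lemma 1, each condition is necessary for an envy-free solution for the corresponding measure. ∎

### 3.2 A matching lower bound

**Theorem 2.** *Fix integers $0<v<u$. For instances with utility values in $\{0,v,u\}$, it is NP-hard to distinguish the following cases:*

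1. *some envy-free allocation has $\operatorname{esw}\ge1$;*
2. *every non-empty allocation has envy ratio at least $u/v$.*

Together with Proposition 1, this settles every fixed finite value set that contains zero and a positive value. Unless P = NP, the best guarantee for $t=1$ is the largest value divided by the smallest positive one.

We first check that the shadow construction of [3, Lemma 3] tolerates every ratio below $u/v$.

**Lemma 2.** *An instance $I$ with values in $\{0,v,u\}$ can be extended in polynomial time to an instance $I^*$ with values in the same set such that:*

1. *if $I$ has an envy-free allocation with $\operatorname{esw}\ge1$, then so does $I^*$;*
2. *if $I^*$ has a non-empty allocation with envy ratio below $u/v$, then $I$ has an allocation with envy ratio below $u/v$ and $\operatorname{esw}\ge1$.*

*Proof.* For each original resource $r$, add two shadow agents and two shadow resources. These two agents value $r$ at $v$ and the other original resources at zero. Every shadow resource is worth $u$ to all shadow agents and $v$ to all original agents.

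For the first claim, give one shadow resource to each shadow agent. Original agents have utility at least $v$, and shadow agents value original bundles at no more than $v$. So nobody is envious.

For the second claim, note that some shadow resource is allocated. Indeed, if an original resource is allocated, then both of its shadow agents need positive utility, and at most one of them holds it. Consequently, every shadow agent needs utility greater than $v$ and must hold a shadow resource. This uses up all shadow resources. The original agents value them positively, so they obtain positive utility from original resources. Now restrict the allocation to the original agents. ∎

We reduce from constraint satisfaction, using the following PCP theorem.

**Theorem 3 (Dinur et al. [5]; see [6, Theorem 1.5]).** *For every $\varepsilon\in(0,1)$, there are a constant $q$ and a polynomial-time reduction with the following properties. It maps a SAT formula of size $N$ to a system of constraints, each on at most $q$ variables, over an alphabet of size $N^{O(1)}$. If the formula is satisfiable, then so is the system. Otherwise, every assignment satisfies at most a fraction $\delta=2^{-(\log N)^{1-\varepsilon}}$ of the constraints.*

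We may assume that each single constraint is satisfiable. Call the system *$g$-list satisfiable* if the variables can be given lists of at most $g$ labels so that each constraint has a satisfying assignment drawn from the lists. Choosing random labels from the lists then satisfies each constraint with probability at least $g^{-q}$. This standard argument (cf. [7]) shows:

$$\text{if the system is $g$-list satisfiable and } g^q\delta<1,\text{ then the formula is satisfiable.}\tag{1}$$

In our reduction, every variable has a grid of resources, and every label has a group of agents who want parallel lines of that grid. Using a label raises the demands of its group. The grid can satisfy one group exactly, and only a few groups approximately.

*Proof of Theorem 2.* Let $k=\lceil u/v\rceil$. Take a system from Theorem 3 with $(k-1)^q\delta<1$, which holds for large $N$. Let $T$ be the number of pairs $(e,\tau)$ where $e$ is a constraint and $\tau$ is a satisfying assignment to its variables. Let $P$ be the least prime exceeding both $2kT$ and the alphabet size, and view labels as distinct elements of $\mathbb Z_P$.

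We construct the following instance. All unspecified utilities are zero.

- For each pair $(e,\tau)$, there is a *tuple resource* $r_{e,\tau}$.
- For each variable $x$, there are $(k-1)P$ resources $(x,i,j)$ with $1\le i\le k-1$ and $j\in\mathbb Z_P$, called the *points* of $x$.
- For each constraint $e$, a *constraint agent* values every $r_{e,\tau}$ at $v$.
- For each variable $x$, label $\lambda$, and $y\in\mathbb Z_P$, there is a *line agent* $\ell_{x,\lambda,y}$ with a *private resource* that she values at $v$. She also values at $v$ each of the $k-1$ points $(x,i,\lambda i+y)$, which form her *line*. She values $r_{e,\tau}$ at $u$ whenever $\tau$ assigns $\lambda$ to $x$.

We then apply Lemma 2. It therefore suffices to prove the following two implications for the instance above.

$(\Longrightarrow)$ Suppose that an assignment $\alpha$ satisfies the system. Give each constraint agent her tuple resource that agrees with $\alpha$. Give each line agent her private resource. If $\lambda=\alpha(x)$, also give $\ell_{x,\lambda,y}$ her line. Parallel lines are disjoint, so this is an allocation, and every agent has positive utility.

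Constraint agents value all other bundles at zero. A line agent with $\lambda=\alpha(x)$ has utility $kv\ge u$ and values every other bundle at no more than $u$. Any other line agent has utility $v$ and values all allocated tuple resources at zero. Her line meets each allocated line in at most one point. Hence the allocation is envy-free.

$(\Longleftarrow)$ Suppose that an allocation has $\operatorname{esw}\ge1$ and envy ratio below $u/v$. Let $L_x$ consist of the labels assigned to $x$ by allocated tuple resources. Each constraint agent holds one of her tuple resources, so each constraint is satisfiable from these lists.

For $\lambda\in L_x$, each of the $P$ agents $\ell_{x,\lambda,y}$ values some allocated resource at $u$. Her utility must therefore exceed $v$, so she holds a point of $x$ or a tuple resource. Counting these resources gives

$$|L_x|\,P\le(k-1)P+T<kP.$$

Thus the system is $(k-1)$-list satisfiable, and the formula is satisfiable by (1). ∎

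### 3.3 Complete allocations and growing values

In a complete allocation, a label cannot be selected by deciding which resources to allocate. We select it instead by gathering resources in one bundle.

**Theorem 4.** *Fix an integer $k\ge2$. For utility values in $\{0,1,k\}$, it is NP-hard to distinguish instances with a complete envy-free allocation from instances in which every complete allocation has envy ratio at least $\sqrt k$.*

*Proof.* Keep the line agents, points, and private resources from the previous construction, with $v=1$ and $u=k$. Replace the constraint agents and tuple resources as follows, and add no shadows.

- Each pair $(e,\tau)$ has two *tuple agents*, each with her own *block* of $k$ resources. A resource of such a block is worth $1$ to that tuple agent and to every $\ell_{x,\lambda,y}$ such that $\tau$ assigns $\lambda$ to $x$.
- If constraint $e$ has $s_e$ tuple agents, then there are $s_e-1\ge1$ *large resources*, each worth $k$ to these agents.
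- There are $2kT$ *idle agents* who value everything at zero.

$(\Longrightarrow)$ Given a satisfying assignment $\alpha$, serve the line agents as before. This allocates all points and private resources. For each constraint, one tuple agent agreeing with $\alpha$ takes her block, and the others take one large resource each. The remaining block resources go to distinct idle agents.

Tuple agents, and line agents with $\lambda=\alpha(x)$, have utility $k$ and value no bundle above $k$. The other line agents have utility $1$ and value no bundle above $1$. The allocation is complete and envy-free.

$(\Longleftarrow)$ Consider a complete allocation with envy ratio $\rho<\sqrt k$. For each constraint, choose one of its tuple agents who holds none of its large resources. She must hold at least $k/\rho$ resources of her block. Form the lists $L_x$ from the assignments of the chosen agents.

For $\lambda\in L_x$, every $\ell_{x,\lambda,y}$ has utility at least $k/\rho^2>1$. She therefore holds a point of $x$ or a block resource. Hence $|L_x|P\le(k-1)P+2kT<kP$, and (1) applies. ∎

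**Corollary 1.** *Let $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm has envy guarantee $2^{(\log n)^{1-\varepsilon}}$, even for ternary utilities whose values are part of the input. This holds for each measure with $t=1$, and for size with $t=m$.*

*Proof.* Apply Theorem 3 with $\varepsilon/2$, and use both reductions with $v=1$ and $u=k=\lfloor\delta^{-1/q}\rfloor$. They still run in polynomial time, so $n\le N^{O(1)}$. For large $N$,

$$\sqrt k=2^{\Omega((\log N)^{1-\varepsilon/2})}>2^{(\log n)^{1-\varepsilon}}.\qquad∎$$

The sliding scale conjecture [2] implies Theorem 3 with $\delta=1/N$. If it holds, the same proof gives NP-hardness for guarantee $n^c$ with some constant $c>0$.

## 4 Additive Utilities

The guarantee of Proposition 1 deteriorates as the utility values move apart. We now give a guarantee that depends only on the number of agents.

**Theorem 5.** *For additive utilities, one can compute in polynomial time an allocation $\sigma$ with envy ratio at most $40n$ such that, for every envy-free allocation $\pi$:*

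1. *$\sigma$ allocates every resource that $\pi$ allocates;*
2. *$u_a(\sigma(a))\ge u_a(\pi(a))/(32n)$ for every agent $a$.*

### 4.1 Bounding envy-free utilities

The main step bounds the utility that each agent can have in an item-wise envy-free allocation. A resource that she values above this bound can then be deleted safely.

**Lemma 3.** *Suppose that $\mathcal R\ne\emptyset$ and $Y_S=\emptyset$. One can compute in polynomial time a complete allocation $\sigma$ such that, for all agents $a,b$:*

1. *$u_a(\pi(a))\le32n\,u_a(\sigma(a))$ for every item-wise envy-free allocation $\pi$;*
2. *$u_a(\sigma(b))\le\max_{r\in\mathcal R}u_a(r)+15\,u_a(\sigma(a))$.*

*Proof.* Agents in $X_S$ value everything at zero, so both claims are trivial for $a\in X_S$. If $X_L=\emptyset$, any complete allocation works. Otherwise, we allocate only to $X_L$, and below $a$ and $b$ range over $X_L$.

Start with a matching that saturates $X_L$ and distribute the other resources arbitrarily. We repeatedly increase the positive integer

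$$\Phi=\prod_a u_a(\sigma(a))$$

by a factor of at least $\gamma=1+\frac1{32n}$.

For the current $\sigma$, let $w_a(B)=u_a(B)/u_a(\sigma(a))$. Let the *head* $h_a$ be a resource in $\sigma(a)$ that $a$ values most, and let $Z$ be the set of resources that are not heads. For $r\in Z\cap\sigma(b)$, define the *cost* $c(r)=w_b(r)$, and extend $c$ additively to sets. Then

$$c(r)\le\tfrac12,\qquad c(Z\cap\sigma(b))\le1,\qquad c(Z)\le n.$$

Form a directed graph on $X_L$ with an arc $a\to b$ of weight $w_a(h_b)/\gamma$ whenever $a\ne b$ and this weight is positive. The weight of a walk is the product of its arc weights. We use two kinds of moves.

*Cycle move.* If a cycle has weight greater than $1$, let each agent on it exchange her head for that of her successor. This multiplies $\Phi$ by at least $\gamma$.

If no such cycle exists, let $p_a$ be the maximum weight of a simple path ending at $a$, where the trivial path has weight $1$. Removing a cycle from a walk does not decrease its weight. Hence

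$$p_a\ge1\qquad\text{and}\qquad p_a w_a(h_b)\le\gamma p_b\quad\text{for all }a,b.\tag{2}$$

For $a=b$, the second inequality follows from $w_a(h_a)\le1$.

*Path move.* Let $B_a=\{r\in Z: p_aw_a(r)\ge12c(r)\}$. Suppose that $p_aw_a(B_a)\ge3$ for some $a$. Choose an inclusion-minimal $B\subseteq B_a$ with $p_aw_a(B)\ge3$.

We have $c(B)\le\frac12$. This is clear if $|B|=1$. Otherwise, splitting $B$ into two proper subsets shows that $p_aw_a(B)<6$, so $c(B)<6/12$.

Take a simple path $a_0,\dots,a_s=a$ of weight $p_a$. Move $h_{a_{i+1}}$ to $a_i$ for each $i<s$, and move $B$ to $a$. The utility of $a_i$, for $i<s$, is multiplied by at least $w_{a_i}(h_{a_{i+1}})$, and that of $a$ by at least $w_a(B)$. The utility of an agent $b$ outside the path is multiplied by $1-c(B\cap\sigma(b))$. Altogether, $\Phi$ is multiplied by at least

$$p_a\,w_a(B)\,(1-c(B))\ge\tfrac32\ge\gamma.$$

*Termination.* The multiplicative Bellman–Ford algorithm finds a cycle move or the values $p_a$ in polynomial time. The set $B$ is found by removing resources one at a time. With $U=\max_a u_a(\mathcal R)$, we have $\Phi\le U^n$, so there are $O(n^2\log U)$ moves.

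When no move applies, (2) holds. Moreover, splitting a set into its parts inside and outside $B_a$ gives

$$p_aw_a(B)\le3+12c(B)\qquad\text{for all $a$ and all }B\subseteq Z.\tag{3}$$

In particular, $w_a(Z\cap\sigma(b))\le15$, which proves the second claim.

*The first claim.* Let $\pi$ be item-wise envy-free, and put $F_a=p_aw_a(\pi(a))$. Fix an agent $a^*$ and let $M=F_{a^*}$. Let $D$ be the set of agents whose head is allocated by $\pi$, and let

$$H=\sum_{b\in D}\min\{p_b,M\}\le nM.$$

We estimate $\sum_a\min\{F_a,M\}$ from both sides. By (2) and (3),

$$F_a\le\gamma\sum_{b:\,h_b\in\pi(a)}p_b+3+12\,c(Z\cap\pi(a)).$$

Truncation at $M$ is subadditive, and the bundles of $\pi$ are disjoint. Therefore

$$\sum_a\min\{F_a,M\}\le\gamma H+15n.\tag{4}$$

For $b\in D$, item-wise envy-freeness and (3) yield

$$F_b\ge p_bw_b(h_b)=p_b-p_bw_b(Z\cap\sigma(b))\ge p_b-15.$$

Counting only $a^*$ and the agents in $D\setminus\{a^*\}$, we obtain

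$$\sum_a\min\{F_a,M\}\ge M+H-p_{a^*}-15n.\tag{5}$$

Combining (4) and (5) gives

$$M\le p_{a^*}+30n+(\gamma-1)H\le31n\,p_{a^*}+\frac M{32}.$$

Thus $M\le32n\,p_{a^*}$, that is, $w_{a^*}(\pi(a^*))\le32n$. ∎

### 4.2 The algorithm

*Proof of Theorem 5.* For $n=1$, allocate everything. Otherwise, start with $\mathcal R'=\mathcal R$ and repeat the following round on the instance restricted to $\mathcal R'$.

1. If $\mathcal R'$ is empty, return the empty allocation.
2. Compute the EFM partition. If $Y_S\ne\emptyset$, delete $Y_S$ from $\mathcal R'$ and start a new round.
3. Compute $\sigma$ by Lemma 3. If $u_a(r)>32n\,u_a(\sigma(a))$ for some agent $a$ and some $r\in\mathcal R'$, delete $r$ and start a new round. Otherwise, return $\sigma$.

There are at most $m+1$ rounds. Throughout, every item-wise envy-free allocation $\pi$ uses only resources from $\mathcal R'$. Step 2 preserves this by Lemma 1. Step 3 preserves it because allocating $r$ would force $u_a(\pi(a))\ge u_a(r)$, contrary to the first claim of Lemma 3.

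The output allocates all of $\mathcal R'$, which gives property 1. Property 2 is the first claim of Lemma 3. By its second claim and the stopping condition, the envy ratio is at most $32n+15\le40n$. ∎

**Corollary 2.** *For additive utilities, envy guarantee $40n$ is achievable in polynomial time for each of the four measures with $t=1$, and for size with every $t$.*

*Proof.* For size, use property 1 of Theorem 5. For usw and esw, use property 2 and the integrality of utilities.

For mcar, modify the algorithm as follows. At the start of each round, any agent who values all of $\mathcal R'$ at zero is changed to value every resource at $1$. An item-wise envy-free allocation within $\mathcal R'$ that has no empty bundle remains item-wise envy-free. So if an envy-free solution exists, none of its resources is ever deleted.

In the last round, every agent values some allocated resource positively. The envy ratio is finite, so no bundle is empty. Under their original utilities, the changed agents value all bundles at zero and envy nobody. ∎

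### 4.3 The linear factor is almost optimal

We finally show that neither property in Theorem 5 is possible with a substantially smaller factor. The construction nests grids of the kind used in Section 3.

**Theorem 6.** *For every $d\ge1$ and infinitely many $n$, there are an instance with $n$ agents and at most $d+1$ positive utility values, and a number*

$$K\ge\frac{n^{1-2^{-d}}}{(2d+4)^d},$$

*such that:*

1. *any allocation that allocates all resources appearing in envy-free allocations has envy ratio at least $K$;*
2. *every agent has utility $K$ in some envy-free allocation, but every allocation gives some agent utility at most $1$.*

*If $d$ is allowed to grow, one can have $K=n^{1-o(1)}$.*

*Proof.* Choose powers of two $\kappa$ and $s$ with $d+2\le\kappa<2d+4$ and $s\ge\kappa$. Let $s_j=s^{2^j}$ and $n=s_d$. Arrange the agents in nested *clusters* of levels $0,\dots,d$. A cluster of level $j$ has $s_j$ agents. For $j\ge1$, it consists of $s_{j-1}$ clusters of level $j-1$.

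Define values $v_d=1$ and $v_{j-1}=(s_{j-1}/\kappa)\,v_j$, and put

$$K=v_0=\frac{s^{2^d-1}}{\kappa^d}=\frac{n^{1-2^{-d}}}{\kappa^d}.$$

The resources are as follows. All unspecified utilities are zero.

- Each agent has a private resource, worth $1$ to her.
- Each cluster of level $0$ has one *prize*, worth $K$ to its members.
- Each cluster of level $j\ge1$ has its own *grid* of resources $I\times\mathbb F$. Here $\mathbb F$ is the field with $s_{j-1}$ elements, and $I\subseteq\mathbb F$ has size $s_{j-1}/\kappa$. Index the subclusters by $\lambda\in\mathbb F$, and the members of each subcluster by $y\in\mathbb F$. Agent $(\lambda,y)$ values each point of her line $\{(i,\lambda i+y):i\in I\}$ at $v_j$. The whole line is thus worth $v_{j-1}$ to her.

The number of non-private resources is $n/s+dn/\kappa<n$. In every allocation, some agent therefore holds none of them and has utility at most $1$.

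Now fix a cluster $C_0$ of level $0$. Let $C_0\subset\dots\subset C_d$ be the clusters containing it, and set $C_{-1}=\emptyset$. Give the prize of $C_0$ to one of its members. For $0\le j<d$, give every other agent in $C_j\setminus C_{j-1}$ her line in the grid of $C_{j+1}$. These lines are parallel and hence disjoint. Give the agents in $C_d\setminus C_{d-1}$ their private resources.

An agent $a\in C_j\setminus C_{j-1}$ now has utility $v_j$. Consider another agent's line in the grid of $C_{i+1}$.

- If $j\le i$, it is parallel to the line of $a$ and worth zero to her.
- If $j=i+1$, it meets her line in at most one point and is worth at most $v_j$.
- If $j>i+1$, she values the entire grid at zero.

The prize is valued only by members of $C_0$, who have utility $K$. The allocation is therefore envy-free.

Since $C_0$ was arbitrary, claim 2 follows, and every prize appears in some envy-free allocation. If all prizes are allocated, an agent without a non-private resource values another bundle at $K$ or more, while her own utility is at most $1$. This proves claim 1.

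Finally, choosing $s=\kappa$ gives $K=n^{1-(d+1)/2^d}$, which is $n^{1-o(1)}$ as $d$ grows. ∎

## 5 Conclusions

We studied how much envy an efficient algorithm must accept on instances that have a non-trivial envy-free allocation. For fixed ternary values and $t=1$, the answer is exactly $u/v$ unless P = NP. For additive utilities, a factor linear in $n$ suffices, and it is almost necessary for dominating all envy-free allocations at once.

Theorem 6 does not restrict algorithms that only need to return *some* non-empty allocation. For that task and unrestricted values, a gap remains between the hardness factor $2^{(\log n)^{1-\varepsilon}}$ and the guarantee $40n$. We also leave open whether the exponent $1-2^{-d}$ in Theorem 6 is optimal for $d+1$ positive values. For ternary utilities, this would mean a factor of about $\sqrt n$.
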